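# The landscape of discounted optimal control problems: How dense are the spurious solutions of dynamic programming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Bellman's equation is solved by local search, dynamic programming (DP) yields a *locally minimum control policy*, whose action at every state locally minimizes its own Q-function. We ask how much this property restricts a policy. Consider a discounted infinite-horizon problem with regular data, in which the input acts injectively on the next state and the cost is not locally indifferent to the inputs. We prove that, under small additive noise, any given uniformly continuous interior policy is uniformly close to a locally minimum control policy. The latter may be discontinuous, and it locally minimizes the expected cost in the uniform norm. If the state space is compact and the noise has a density, every sufficiently fine lookup table with $m$ entries, each of positive initial probability, has $2^m$ local minimizers near the given policy. For the linear quadratic regulator with an injective input matrix, spurious solutions of arbitrarily large cost exist at every noise level $\sigma$. They come within $O(\sqrt\sigma)$ of each bounded Lipschitz perturbation of the optimal policy whose discounted closed loop is a contraction, and this exponent is optimal. On a finite horizon $n$ with Gaussian noise, terminal-cost perturbations below a threshold of order $\sigma^2$ create no spurious solutions, while sufficiently large ones permit a loss that is doubly exponential in $n$.

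## I. Introduction

Dynamic programming reduces an optimal control problem to the minimization of a Q-function at each state [1]. When the actions are continuous, this minimization is usually local, as in deterministic policy gradient methods [2]. Actors trained in this way have been observed to stall at local optima of their Q-functions [3].

Kim, Ding, Bi, and Lavaei [4], extending [5], formalized the outcome as a *locally minimum control policy*. On a finite horizon, they related such policies to the local minimizers of the one-shot problem, in which all decisions are optimized together. For the linear quadratic regulator (LQR), backward induction then leaves only the optimal policy. They also suggested treating the infinite horizon as a limit of finite ones [4, Remark 4].

Several results point to a benign landscape in that limit. LQR has no spurious local minima over linear policies [6], and a recent preprint obtains the same conclusion for full-order output feedback [7]. The work [8] explains the first result by closure under policy improvement and a benign single-period problem. For finite models with randomized state-aggregated policies, the per-period loss of every stationary point is at most twice the aggregation error [9].

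The negative results known to us concern particular restricted classes [8, Example 1], [10], or the roughness of the objective under chaotic dynamics [11]. The closest is due to Chen and Agazzi [12]. For a scalar LQR, they design a two-parameter class of Lipschitz policies and an initial distribution that produce a spurious local minimum.

This paper studies a different question: *Which policies can be approximated by locally minimum control policies?* On an infinite horizon, a policy is tested against a Q-function that it generates itself. By acting slightly worse on a fine network of states, it can surround each of its own actions with a barrier. We show that this can be done near essentially any continuous policy. It requires neither a nonconvex cost nor a restricted policy class. In LQR, the resulting solutions are not limits of solutions of the truncated problems.

**Contribution and Outline.** We answer the question in three settings.

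1. Section II treats *nonlinear* systems with all measurable policies allowed. Under a regularity assumption and a nondegeneracy assumption, a prescribed neighborhood of a given policy contains a locally minimum control policy whenever the noise is small enough. This policy is also a local minimizer of the one-shot problem, for every initial distribution.

2. Section III treats *parameterized* policies on a compact state space, with noise that has a density. Every sufficiently fine lookup table with $m$ entries of positive initial probability has $2^m$ separated local minimizers in that neighborhood. Thus the guarantee of [9] has no counterpart for deterministic continuous actions.

3. Section IV treats *LQR*. For suitable Lipschitz policies, we find the optimal order $\sqrt\sigma$ of the approximation error. For Gaussian noise on a finite horizon, we find the order of the smallest terminal-cost perturbation that creates spurious solutions, and we bound the worst loss from both sides.

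Section V concludes. Table I lists the results.

**Table I.** Settings and conclusions.

| Theorem | System | Horizon | Noise | Conclusion |
|---|---|---|---|---|
| 1 | nonlinear | infinite | small, any law | a local minimizer near the given policy |
| 2 | nonlinear, compact | infinite | small, with density | $2^m$ local minimizers of a fine table |
| 3 | LQR | infinite | small, finite variance | optimal distance $O(\sqrt\sigma)$ |
| 4 | LQR, perturbed terminal cost | finite | Gaussian | threshold $\sigma^2$, doubly exponential loss |

Several ideas come from elsewhere. Supporting behavior by worse continuation values is the mechanism of folk theorems for repeated games [13]. Krusell and Smith [14] used step-function policies to obtain many equilibria for a time-inconsistent consumer. Our decision maker is time-consistent, and the multiplicity comes from the locality of the search. We also use potential-based cost shaping [15], and the device of minimizing under constraints that turn out to be inactive, familiar from [16].

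**Notation.** The Euclidean and operator norms are $\|\cdot\|$, the uniform norm is $\|\cdot\|_\infty$, and $\|v\|_H^2=v^THv$. The closed ball with center $u$ and radius $r$ is $\bar B(u,r)$. We write BUC for bounded and uniformly continuous, and lsc for lower semi-continuous.

## II. Nonlinear Problem

### A. Problem Formulation

Let $X\subseteq\mathbb R^N$ be closed, let $A\subseteq\mathbb R^M$ be the action space, and let $\gamma\in(0,1)$. A *policy* is a Borel map $\pi:X\to A$. Its cost-to-go is

$$
J^\pi(x_0)=\mathbb E\sum_{k=0}^\infty\gamma^k c(x_k,\pi(x_k)),\qquad x_{k+1}=f(x_k,\pi(x_k))+\sigma w_k .
$$

The $w_k$ are independent copies of an arbitrary random vector $w$. We assume $f(x,u)+\sigma w\in X$ almost surely, for all $(x,u)\in X\times A$ and $\sigma\in[0,1]$. The deterministic case is $\sigma=0$. For a function $J$ on $X$, put

$$
Q_J(x,u)=c(x,u)+\gamma\,\mathbb E J(f(x,u)+\sigma w),\qquad Q^\pi=Q_{J^\pi}.
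$$

The first definition is the time-invariant form of [4, Definition 3].

**Definition 1** (locally minimum control policy). A policy $\pi$ is a *locally minimum control policy* if $\pi(x)$ is a local minimizer of $Q^\pi(x,\cdot)$ over $A$ for every $x\in X$. It has *radius* $\epsilon>0$ if $\pi(x)$ is a minimizer over $\bar B(\pi(x),\epsilon)\cap A$ for every $x$. It is *spurious* if it is not optimal.

**Definition 2** (local minimizer of the one-shot problem). A policy $\pi$ is a *local minimizer of the one-shot problem* if there is $\epsilon>0$ such that $J^\pi\le J^{\pi'}$ on $X$ for every policy $\pi'$ with $\|\pi'-\pi\|_\infty\le\epsilon$.

The two notions are linked as in [4, Proposition 1 and Theorem 7].

**Proposition 1.** *Let $\pi$ be a locally minimum control policy of radius $\epsilon$, and let $c$ be bounded on $\{(x,u):\|u-\pi(x)\|\le\epsilon\}$. Then $\pi$ is a local minimizer of the one-shot problem.*

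*Proof.* Let $\|\pi'-\pi\|_\infty\le\epsilon$ and define $(T_{\pi'}J)(x)=Q_J(x,\pi'(x))$. Then $J^\pi\le T_{\pi'}J^\pi$. Since $T_{\pi'}$ is a monotone contraction with fixed point $J^{\pi'}$, iteration gives $J^\pi\le J^{\pi'}$. ∎

The following example, with the dynamics used in [12], shows the mechanism.

*Example 1.* Let $X=A=\mathbb R$, $f(x,u)=u$, $c(x,u)=u^2$, and $\sigma=0$. In every finite-horizon truncation, zero is the only locally minimum control policy. Now let $\pi(x)=1$ for $x\in\{1,2\}$ and $\pi(x)=2$ otherwise. On the infinite horizon,

$$
Q^\pi(x,u)=u^2+\frac{\gamma}{1-\gamma}+3\gamma\,\mathbf 1\{u\notin\{1,2\}\}.
$$

Hence $\pi$ is a spurious locally minimum control policy of radius $\gamma/2$.

We now fix a policy $\phi$ to be approximated and a tolerance $\delta>0$.

**Assumption 1.** The policy $\phi$ is uniformly continuous, and the *tube* $\{(x,u):x\in X,\ \|u-\phi(x)\|\le3\delta\}$ lies in $X\times A$. On the tube, $c$ is BUC, $f$ is uniformly continuous, and $f(x,\cdot)$ is $C^2$. Moreover, for some $\beta,L>0$, we have on the tube

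$$
\beta\|u-u'\|\le\|f(x,u)-f(x,u')\|\le L\|u-u'\|,\qquad \|\nabla_u^2f\|\le L .
$$

**Assumption 2.** There is $\Delta>0$ such that, from every initial state, there are two noise-free trajectories satisfying $\|u_k-\phi(x_k)\|\le\delta$ for all $k$ whose total costs differ by at least $\Delta$.

These assumptions allow underactuated systems, and they do not require $\phi$ to be stabilizing. Assumption 2 only excludes indifference among the trajectories that follow $\phi$ approximately.

### B. Local minimizers: From a given policy to DP

This subsection constructs a locally minimum control policy in the tube. In the lemmas and proofs of Sections II and III, we replace $u$ by $u-\phi(x)$. This preserves both assumptions and makes $\phi=0$.

We first lay out the barriers. Their walls must be curved, since an underactuated system might only be able to move along a flat wall.

**Lemma 1.** *There is $\kappa\in(0,1]$, depending only on $N$, with the following property. For every $\ell>0$, there is a locally finite cover of $\mathbb R^N$ by compact sets of diameter at most $2\sqrt N\ell$, called cells, and a periodic $(\kappa\ell)^{-1}$-Lipschitz function $\chi_\ell:\mathbb R^N\to[0,1]$ such that:*

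1. *$\chi_\ell=1$ on the boundary of each cell and on the intersection of any two distinct cells;*
2. *every segment of length $\ell$ contains a point $y$ with $\chi_\ell=0$ on $\bar B(y,\kappa\ell)$.*

*Proof.* By scaling, take $\ell=1$. Put

$$
\psi(y)=\sum_{j=1}^N4^{-j}\sin(2\pi y_j),\qquad \Psi_i(y)=y_i+\psi(y).
$$

The cells are the sets $\Psi^{-1}(z+[0,1]^N)$ for $z\in\mathbb Z^N$. Each lies in $z+[-1/3,4/3]^N$. Their boundaries and pairwise intersections lie in the closed periodic set

$$
\Gamma=\{y:\Psi_i(y)\in\mathbb Z\text{ for some }i\}.
$$

No $\Psi_i$ is constant on a line $y+tv$ with $v\ne0$. If $v_i\neq0$, it is unbounded there. If $v_i=0$, let $j$ be the first index with $v_j\ne0$. The terms of $\psi(y+tv)$ with frequency $|v_j|$ add up to a sinusoid of amplitude at least $4^{-j}-\sum_{l>j}4^{-l}>0$, which the other frequencies cannot cancel.

By analyticity, each unit segment therefore meets $\Gamma$ in finitely many points. The function $(y,v)\mapsto\max_{0\le t\le1}\operatorname{dist}(y+tv,\Gamma)$, for $\|v\|=1$, is positive, continuous, and periodic in $y$. Hence it is at least $2\kappa$ for some $\kappa\in(0,1]$. Take $\chi_1(y)=\max\{0,1-\operatorname{dist}(y,\Gamma)/\kappa\}$. ∎

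By the Lipschitz bound and the first property, every cell $\Omega$ satisfies

$$
y\in\Omega,\quad\chi_\ell(y)\le 2/3\quad\Longrightarrow\quad\bar B(y,\kappa\ell/4)\subseteq\Omega. \tag{1}
$$

**Lemma 2.** *Let Assumption 1 hold, let $\ell\le2\kappa\beta^2/L$, and put $r(\ell)=3\sqrt N\ell/\beta$. For every $x\in X$:*

1. *if $\|u\|+r(\ell)\le3\delta$, then $\chi_\ell(f(x,\cdot))$ takes both values $0$ and $1$ on $\bar B(u,r(\ell))$;*
2. *two actions in the tube that $f(x,\cdot)$ maps into the same cell are less than $r(\ell)$ apart.*

*If $A=\mathbb R^M$ and $f$ is affine in $u$, both statements hold for all $\ell$ and all actions.*

*Proof.* Fix a unit vector $v$ and consider the curve $t\mapsto f(x,u+tv)$. For $t\in[0,\ell/\beta]$, its linearization traces a segment of length at least $\ell$. The Taylor error is at most $L\ell^2/(2\beta^2)\le\kappa\ell$, and it is zero in the affine case. Lemma 1 thus gives the value $0$.

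For $t\in[0,r(\ell)]$, the endpoints of the curve are at least $3\sqrt N\ell$ apart. The curve therefore meets the boundary of a cell, which gives the value $1$. The second statement follows from $2\sqrt N\ell/\beta<r(\ell)$. ∎

To erect barriers, the policy must be able to waste a prescribed amount at every state. Assumption 2 only offers such an opportunity at some later time. The next lemma brings it forward.

**Lemma 3.** *Under Assumptions 1 and 2, there are $P>0$ and a BUC function $V:X\to\mathbb R$ such that, for every $x\in X$, the function*

$$
a(x,u)=c(x,u)+\gamma V(f(x,u))-V(x)
$$

*takes every value in $[0,P]$ as $u$ ranges over $\bar B(0,2\delta)$.*

*Proof.* The contraction principle gives a BUC solution of

$$
V_0(x)=\min_{\|u\|\le\delta}\{c(x,u)+\gamma V_0(f(x,u))\}.
$$

Put $a_0(x,u)=c(x,u)+\gamma V_0(f(x,u))-V_0(x)$. Then $\min_{\|u\|\le\delta}a_0(x,u)=0$, and a noise-free trajectory in the tube has cost $V_0(x_0)+\sum_k\gamma^ka_0(x_k,u_k)$.

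By Assumption 2, from each state some trajectory with $\|u_k\|\le\delta$ makes the last sum at least $\Delta$. Since $a_0$ is bounded, there are $n_0\in\mathbb N$ and $s>0$, independent of the state, such that this trajectory satisfies

$$
a_0(x_k,u_k)\ge s\quad\text{for some }k<n_0. \tag{2}
$$

The contraction principle also gives a nonnegative BUC solution of

$$
b(x)=\tfrac12\min\Big\{s,\ \max_{\|u\|\le\delta}\big[a_0(x,u)+\gamma b(f(x,u))\big]\Big\}.
$$

We have $b\le s/2$. Along the trajectory in (2), $b(x_k)=s/2$ and $b(x_j)\ge(\gamma/2)b(x_{j+1})$ for $j<k$. Hence

$$
b\ge(\gamma/2)^{n_0}s=:2P\quad\text{on }X.
$$

Choose $\ell_1\le2\kappa\beta^2/L$ with $r(\ell_1)\le\delta$, so small that $a_0(x,\cdot)$ and $a_0(x,\cdot)+\gamma b(f(x,\cdot))$ vary by at most $P/2$ over distances up to $r(\ell_1)$, uniformly in $x$. Put $\lambda=1-\chi_{\ell_1}$ and

$$
V=V_0+b\lambda+\frac{P}{2(1-\gamma)}.
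$$

Then

$$
a(x,u)=a_0(x,u)+\gamma(b\lambda)(f(x,u))-(b\lambda)(x)-P/2 .
$$

By Lemma 2, within $r(\ell_1)$ of a zero of $a_0(x,\cdot)$ in $\bar B(0,\delta)$ there is an action with $\lambda(f(x,u))=0$. For this action, $a(x,u)\le0$.

The maximum in the equation for $b$ is at least $2b(x)$. Within $r(\ell_1)$ of a maximizer there is an action with $\lambda(f(x,u))=1$. For this action,

$$
a(x,u)\ge 2b(x)-P/2-b(x)-P/2\ge P.
$$

Both actions lie in $\bar B(0,2\delta)$, so the intermediate value theorem completes the proof. ∎

We now fix the remaining parameters. Let $\eta=\gamma(1-\gamma)/30$. Choose $\ell\le2\kappa\beta^2/L$ so small that $r=r(\ell)$ satisfies $6r\le\delta$ and, on the tube,

$$
\|u-u'\|\le4r\quad\Longrightarrow\quad|a(x,u)-a(x,u')|\le\eta P. \tag{3}
$$

Write $\chi=\chi_\ell$. The cost-to-go that we aim for is

$$
W=V+P\chi .
$$

Since $W$ is BUC, there is $\sigma_0\in(0,1]$ such that, for all $\sigma\le\sigma_0$ and all $(x,u)$ in the tube,

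$$
|\mathbb E W(f(x,u)+\sigma w)-W(f(x,u))|\le\eta P. \tag{4}
$$

**Definition 3** (admissible cell). A cell $\Omega$ is *admissible at $x$* if there is an action $u$, called a *witness*, with

$$
\|u\|\le2\delta+4r,\qquad f(x,u)\in\Omega,\qquad\chi(f(x,u))=0,\qquad|a(x,u)-P\chi(x)|\le\eta P .
$$

Its *window* is the compact set $U_\Omega(x)=\{u\in\bar B(0,3\delta):f(x,u)\in\Omega\}$.

**Lemma 4.** *At least two cells are admissible at each $x\in X$. If $\Omega$ is admissible at $x$ and $\sigma\le\sigma_0$, then $U_\Omega(x)\subseteq\bar B(0,2\delta+5r)$ and*

$$
|Q_W(x,u)-W(x)-\gamma P\chi(f(x,u))|\le3\eta P\qquad\text{for all }u\in U_\Omega(x). \tag{5}
$$

*In particular, the minimum of $Q_W(x,\cdot)$ over $U_\Omega(x)$ is within $3\eta P$ of $W(x)$.*

*Proof.* By Lemma 3, there is $u^\circ\in\bar B(0,2\delta)$ with $a(x,u^\circ)=P\chi(x)$. Apply Lemma 2 at $u^\circ$ and at $u^\circ+3rv$, where $\|v\|=1$. This gives two actions with $\chi(f(x,u))=0$ that lie within $4r$ of $u^\circ$ and are at least $r$ apart. They are witnesses by (3), and their cells differ by Lemma 2.

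Every $u\in U_\Omega(x)$ lies within $r$ of a witness. This gives the inclusion, and also $|a(x,u)-P\chi(x)|\le2\eta P$. Now (5) follows from (4) and the identity

$$
c(x,u)+\gamma W(f(x,u))-W(x)=a(x,u)-P\chi(x)+\gamma P\chi(f(x,u)).
$$

The last claim holds because $\chi(f(x,\cdot))$ is nonnegative and vanishes at a witness. ∎

We will use the following selection theorem [17, Proposition 7.33]. Let $Y$ be a compact metric space, let $G\subseteq X\times Y$ be closed with nonempty sections $G_x$, and let $q$ be lsc on $G$. Then $x\mapsto\min_{y\in G_x}q(x,y)$ is lsc, and the minimum is attained by a Borel function of $x$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\sigma_0,\epsilon>0$ such that, for every $\sigma\in[0,\sigma_0]$, there is a locally minimum control policy $\pi$ of radius $\epsilon$ with $\|\pi-\phi\|_\infty\le3\delta$. This policy is also a local minimizer of the one-shot problem.*

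*Proof.* Let $U(x)$ be the union of the windows of all cells admissible at $x$. We solve the control problem exactly under the constraint $u\in U(x)$, and then show that the constraint is inactive.

The graph of $U$ is closed. Indeed, along a convergent sequence in the graph, local finiteness lets us pass to a subsequence that uses a single cell. The witnesses then have a limit point, which is a witness at the limiting state.

If $J$ is bounded and lsc, then so is $Q_J$ on the tube, by Fatou's lemma. By the selection theorem,

$$
(TJ)(x)=\min_{u\in U(x)}Q_J(x,u)
$$

defines a $\gamma$-contraction of the complete metric space of bounded lsc functions. Let $J$ be its fixed point, and let $\pi$ be a Borel minimizer. Then $J=T_\pi J$, so $J=J^\pi$.

Lemma 4 gives $\|TW-W\|_\infty\le3\eta P$, and hence $\|J^\pi-W\|_\infty\le3\eta P/(1-\gamma)$. Together with (5), this yields

$$
|Q^\pi(x,u)-W(x)-\gamma P\chi(f(x,u))|\le\frac{3\eta P}{1-\gamma}=\frac{\gamma P}{10}\qquad\text{for }u\in U(x). \tag{6}
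$$

Comparing $\pi(x)$ with a witness, we obtain $\chi(f(x,\pi(x)))\le1/5$.

Put $\epsilon=\kappa\ell/(4L)\le r$. The ball $\bar B(\pi(x),\epsilon)$ lies in $\bar B(0,2\delta+6r)\subseteq\bar B(0,3\delta)$. By (1), $f(x,\cdot)$ maps it into the admissible cell that contains $f(x,\pi(x))$. The ball is therefore contained in $U(x)$, and $\pi$ has radius $\epsilon$. Proposition 1 gives the last assertion. ∎

**Remark 1.** These minimizers are protected by barriers. By (6), any continuous path of actions that starts at $\pi(x)$ and leaves its window must raise $Q^\pi(x,\cdot)$ by at least $4\gamma P/5$.

**Remark 2.** The cost of $\phi$ is approximated as well. Its noise-free cost-to-go $\bar J$ is BUC. Hence, uniformly over policies in the tube,

$$
\|J^\pi-\bar J\|_\infty\le(1-\gamma)^{-1}\|T_\pi\bar J-\bar J\|_\infty\to0\qquad\text{as }\delta,\sigma\to0 .
$$

**Remark 3.** Assumption 2 cannot be omitted. In Example 1, change the cost to $h(x)u^2$, where

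$$
h(x)=\min\{1,\max\{0,x-2\}\}. \tag{7}
$$

Take $\phi\equiv1$ and $\delta=1/6$. Every policy in the tube has $J^\pi=0$ on $(-\infty,2]$. Thus $Q^\pi(3,u)=u^2$ for $u\le2$, and this function has no local minimizer in $[1/2,3/2]$.

## III. Nonlinear Problem under a Parameterized Policy

### A. Problem Formulation

The policy of Theorem 1 is adapted to our particular cells. We now consider finite-dimensional classes that are chosen without reference to them.

Let $X$ be compact, let $\rho$ be the initial distribution, and let $\bar\mu:X\to\mathbb R^M$ be continuous. A Borel partition $Y_1,\dots,Y_m$ of $X$ defines the *lookup table*

$$
\mu_\theta(x)=\bar\mu(x)+\theta_j\quad\text{for }x\in Y_j,\qquad\theta\in(\mathbb R^M)^m .
$$

The one-shot problem is to minimize $\int J^{\mu_\theta}\,d\rho$ over those $\theta$ for which $\mu_\theta$ takes values in $A$. The choice $\bar\mu=0$ is state aggregation. If an optimal policy is continuous, it may serve as $\bar\mu$, and the class then contains it.

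### B. The number of local minimizers

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $X$ be compact, and let $w$ have a density. Fix $\bar\mu$ and $\sigma\in(0,\sigma_0]$. There is $d_0>0$ such that the following holds for every partition with $\operatorname{diam}Y_j\le d_0$ and $\rho(Y_j)>0$ for all $j$. There are $2^m$ pairwise disjoint nonempty bounded open sets $O$ of parameters such that:*

1. *$\|\mu_\theta-\phi\|_\infty\le3\delta$ on the closure of $O$;*
2. *the one-shot objective attains its minimum over this closure, and only at points of $O$.*

*In particular, the one-shot problem has at least $2^m$ local minimizers within $3\delta$ of $\phi$.*

*Proof.* Normalize $\phi=0$ as before, which replaces $\bar\mu$ by $\bar\mu-\phi$. Pick $\xi_j\in Y_j$ and use $u_j=\bar\mu(\xi_j)+\theta_j$ as the parameters. On $Y_j$, the policy is $u_j+\nu_j(x)$, where $\nu_j(x)=\bar\mu(x)-\bar\mu(\xi_j)$.

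Let $\bar c$ bound $|c|$ on the tube. Translation of the density of $\sigma w$ is continuous in $L^1$. Hence the functions $Q_J$ with $\|J\|_\infty\le\bar c/(1-\gamma)$ are uniformly equicontinuous on the tube. Choose $d_0$ so that, for all such $J$, all $x\in Y_j$, and all $\|u\|\le2\delta+5r$,

$$
\|\nu_j(x)\|\le r,\qquad|W(x)-W(\xi_j)|\le\eta P,\qquad|Q_J(x,u+\nu_j(x))-Q_J(\xi_j,u)|\le\eta P. \tag{8}
$$

For each $j$, choose one of two fixed cells admissible at $\xi_j$. Let $U_j$ be its window, and put

$$
O_j=\{u\in U_j:\chi(f(\xi_j,u))<1\}.
$$

By Lemmas 1 and 4, $O_j$ is open, and the two choices give disjoint sets. We thus obtain $2^m$ disjoint open sets $O=\prod_jO_j$. By (8), all parameters in the compact set $\prod_jU_j$ give policies in the tube. The objective is continuous on this set, by equicontinuity and the inequality

$$
\|J^{\pi'}-J^\pi\|_\infty\le(1-\gamma)^{-1}\sup_x|Q^\pi(x,\pi'(x))-Q^\pi(x,\pi(x))|.
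$$

Let $(u_1,\dots,u_m)$ be any minimizer over $\prod_jU_j$, and let $J$ be its cost-to-go. It remains to prove $u_j\in O_j$. Put $q_j=\min_{u\in U_j}Q_J(\xi_j,u)$. We claim that

$$
Q_J(\xi_j,u_j)\le q_j+2\eta P. \tag{9}
$$

Otherwise, replace $u_j$ by an action attaining $q_j$, and call the new policy $\pi'$. By (8), $T_{\pi'}J<J$ on $Y_j$, while equality holds elsewhere. Hence $J^{\pi'}\le T_{\pi'}J\le J$, with strict inequality on $Y_j$. Since $\rho(Y_j)>0$, this contradicts minimality.

By (8) and (9), $|J(x)-q_j|\le3\eta P$ on $Y_j$. By Lemma 4,

$$
|q_j-W(\xi_j)|\le3\eta P+\gamma\|J-W\|_\infty .
$$

Using (8) once more, we obtain $\|J-W\|_\infty\le7\eta P/(1-\gamma)$. Finally, compare $u_j$ with a witness by means of (5) and (9):

$$
\gamma P\chi(f(\xi_j,u_j))\le8\eta P+2\gamma\|J-W\|_\infty\le\frac{14\eta P}{1-\gamma}<\gamma P .
$$

Thus $u_j\in O_j$. ∎

*Example 2.* Take $f$ and $c$ from Example 1, with $X=[-3,3]$, $A=[-2,2]$, and $\bar\mu=0$. Let $w$ and $\rho$ be uniform on $[-1,1]$ and $X$. The optimal Q-function is $u^2$, and $\theta=0$ is optimal with cost zero. Apply Theorem 2 with $\phi\equiv1$ and $\delta=1/6$. For each small $\sigma>0$ and all large $m$, the uniform table has $2^m$ local minimizers of cost at least $1/(4(1-\gamma))$. In this example, refining the table multiplies the spurious solutions, although the class contains the optimum and the optimal Q-function is strongly convex.

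## IV. Linear Quadratic Problem

### A. Problem Formulation

Let $X=\mathbb R^N$, $A=\mathbb R^M$, and

$$
f(x,u)=Fx+Bu,\qquad c(x,u)=x^TSx+u^TRu,
$$

where $S\succeq0$, $R\succ0$, and $B$ has full column rank. The noise has mean zero and finite variance, and any $\sigma\ge0$ is allowed.

We assume that the optimal policy is $Kx$, with cost $J^*(x)=x^T\Pi x+\text{const}$, and that $\sqrt\gamma(F+BK)$ has spectral radius less than one. This holds if $S\succ0$ and $(F,B)$ is stabilizable [1], and it holds in Example 1. With $H=R+\gamma B^T\Pi B$, completing the square gives

$$
Q_{J^*}(x,u)-J^*(x)=\|u-Kx\|_H^2. \tag{10}
$$

Suppose that $\pi(x)-Kx$ is bounded. Then $\gamma^k\mathbb E\|x_k\|^2\to0$, and (10) telescopes. Replacing $c$ by $\|u-Kx\|_H^2$ therefore subtracts $J^*(x)$ from both $J^\pi(x)$ and $Q^\pi(x,u)$. This affects neither Definition 1 nor Definition 2, and we make this replacement in the next subsection.

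### B. Infinite horizon: The role of the noise level

**Theorem 3.** *Let $\phi(x)=Kx+e(x)$, where $e$ is bounded.*

1. *If $e$ is uniformly continuous, the conclusion of Theorem 1 holds for every $\delta>0$.*
2. *Suppose that $e$ is Lipschitz and that $x\mapsto Fx+B\phi(x)$ has Lipschitz constant $\Lambda<1/\gamma$ in some norm. Then there is $C$ such that, for all small $\sigma>0$, some locally minimum control policy $\pi$ of radius $\sigma/C$ satisfies $\|\pi-\phi\|_\infty\le C\sqrt\sigma$.*
3. *The order $\sqrt\sigma$ is optimal. There is an instance of the second statement in which every locally minimum control policy satisfies $\|\pi-\phi\|_\infty^2\ge(1-\gamma)\sigma-o(\sigma)$ as $\sigma\to0$.*

*Proof.* 1) Assumption 1 is immediate. To verify Assumption 2, write the Cayley–Hamilton identity as $\sum_{k=0}^N\alpha_kF^{N-k}=0$ with $\alpha_0=1$, and fix $v$ with $\|v\|_H=1$.

Take the noise-free trajectory of $\phi$ from any state, and add $\pm t\alpha_kv$ to its input sequence at times $k=0,\dots,N$. Both perturbed trajectories rejoin the original one at time $N+1$. Their states and inputs move by $O(t)$, uniformly in the initial state. Hence one sufficiently small $t>0$ keeps all of them within $\delta$ of $\phi$.

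The vectors $u_k-Kx_k$ change by opposite amounts in the two trajectories, and by $\pm tv$ at $k=0$. By the parallelogram law, one of the two costs at least $t^2$ more than the original. This proves Assumption 2.

2) We follow the constants in Section II. Let $\delta\le1$. All implied constants are independent of $\delta$.

Since $\phi$ is Lipschitz, we may take $t$ proportional to $\delta$. The costlier trajectory above agrees with the original one from time $N+1$ on. Since $a_0\ge0$ along the original, the costlier one has $\sum_{k\le N}\gamma^ka_0(x_k,u_k)\ge t^2$. Thus (2) holds with $n_0=N+1$ and $s=t^2/(N+1)$. Both $s$ and $P$ are then constant multiples of $\delta^2$.

In the normalized variables, the cost $\|e(x)+u\|_H^2$ is $O(1)$-Lipschitz on the tube. In the given norm, the operator defining $V_0$ maps $G$-Lipschitz functions to $(O(1)+\gamma\Lambda G)$-Lipschitz functions. Since $\gamma\Lambda<1$, the functions $V_0$ and $a_0$ are $O(1)$-Lipschitz. The same argument applies to $b$.

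We may therefore take $\ell_1$ to be a small constant multiple of $P$. Since $b\le s/2$, the product $b\lambda$ has Lipschitz constant $O(1+s/\ell_1)=O(1)$. Hence $V$ and $a$ are $O(1)$-Lipschitz, and (3) holds with $\ell$ a small constant multiple of $P$. Then $W$ is $O(1)$-Lipschitz, and (4) holds with $\sigma_0$ a small constant multiple of $P$.

Thus $\sigma_0$ and $\epsilon$ are both proportional to $\delta^2$. Given a small $\sigma$, choose $\delta$ so that $\sigma_0=\sigma$.

3) Take the system of Example 1 with standard Gaussian noise, and let $\phi$ be the function $h$ in (7). Here $K=0$ and $\Lambda=1$. Let $\pi$ be a locally minimum control policy. We may assume that $d=\|\pi-\phi\|_\infty\le1/2$.

Then $0\le J^\pi\le J_{\max}:=9/(4(1-\gamma))$. Put $q=\sup_{x\le2}J^\pi(x)$ and $p=\mathbb P(\sigma w>1/2)$. Since $|\pi(x)|\le d$ for $x\le2$,

$$
q\le d^2+\gamma q+pJ_{\max}.
$$

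At $x=3$, the action $u=\pi(3)$ lies in $[1/2,3/2]$. Differentiating the Gaussian density in the first-order condition gives

$$
\sigma\le2u\sigma=\gamma\,\big|\mathbb E[wJ^\pi(u+\sigma w)]\big|\le q+J_{\max}\sqrt p .
$$

Hence $d^2\ge(1-\gamma)\sigma-2J_{\max}\sqrt p$. Since $p\le e^{-1/(8\sigma^2)}$, the claim follows. ∎

Increasing the noise does not remove the spurious solutions of LQR.

**Corollary 1.** *There is $C$ such that, for every $\sigma\ge0$ and every $t>C\sigma$, some locally minimum control policy $\pi$ of radius $t/C$ satisfies*

$$
t/2\le\|\pi(x)-Kx\|\le3t/2\qquad\text{for all }x.
$$

*It is a local minimizer of the one-shot problem, and $J^\pi-J^*\ge\lambda_{\min}(H)\,t^2/(4(1-\gamma))$ at every state.*

*Proof.* Apply the first statement of Theorem 3 with a constant unit vector $e$ and $\delta=1/6$, at the noise level $\sigma/t\le\sigma_0$. If $\hat\pi$ is the resulting policy, homogeneity shows that $\pi(x)=t\hat\pi(x/t)$ is locally minimum at the noise level $\sigma$, with radius $t\epsilon$. The remaining claims follow from Proposition 1 and (10). ∎

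### C. Finite horizon: Perturbing the terminal cost

On a finite horizon, the last stage of LQR is convex, so no barrier can form. We now determine how large a perturbation of the terminal cost is needed to start the process.

Consider the horizon $n\ge1$, with time-varying policies and the objective

$$
\mathbb E\Big[\sum_{k=0}^{n-1}\gamma^kc(x_k,u_k)+\gamma^n(J^*+g)(x_n)\Big].
$$

Put $J_n^\pi=J^*+g$, $Q_k^\pi=Q_{J_{k+1}^\pi}$, and $J_k^\pi(x)=Q_k^\pi(x,\pi_k(x))$. As in [4], $\pi$ is a locally minimum control policy if $\pi_k(x)$ locally minimizes $Q_k^\pi(x,\cdot)$ for all $k$ and $x$.

Let $\mathcal E_n(\tau)$ be the supremum of the amount by which $J_0^\pi(x)$ exceeds the optimal cost. It is taken over all $x$, all smooth $g$ with $0\le g\le\tau$, and all locally minimum control policies $\pi$. For comparison, the unchanged policy $Kx$ loses at most $\gamma^n\tau$.

**Theorem 4.** *Let $w$ be standard Gaussian and $\sigma>0$. There is $C\ge1$, depending only on $N$, $B$, $H$, and $\gamma$, such that for every $n\ge1$:*

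1. *if $\tau\le\sigma^2/C$, then $\mathcal E_n(\tau)=0$;*
2. *if $\tau\ge C\sigma^2$, then*

$$
\sigma^2\Big(\frac{\tau}{C\sigma^2}\Big)^{2^n}\le\mathcal E_n(\tau)\le\sigma^2\Big(\frac{C\tau}{\sigma^2}\Big)^{2^n}.
$$

*The lower bound is achieved at all initial states, with one periodic $g$ for all $n$, by policies whose radius does not depend on $n$.*

*Proof.* Put $D_k=J_k^\pi-J^*$, and write $u=Kx+e$ and $y=Fx+Bu$. By (10),

$$
Q_k^\pi(x,u)-J^*(x)=\|e\|_H^2+\gamma\,\mathbb ED_{k+1}(y+\sigma w),\qquad D_n=g. \tag{11}
$$

In particular, $D_k\ge0$, and the optimal cost lies between $J^*$ and $J^*+\tau$. Let $\tau_k=\sup D_k$. If $\tau_{k+1}$ is finite, the expectation in (11) is smooth in $y$. Its gradient has norm at most $\tau_{k+1}/\sigma$, and its Hessian has norm at most $2\tau_{k+1}/\sigma^2$.

*Small perturbations.* Suppose that $\|B\|^2\tau<\lambda_{\min}(H)\sigma^2$. If $\tau_{k+1}\le\tau$, then (11) is strictly convex in $e$. So $\pi_k(x)$ is its global minimizer, and comparison with $e=0$ gives $\tau_k\le\tau$. By backward induction, $\pi$ is optimal.

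*Upper bound.* The first-order condition in (11) gives $\|e\|_H^2\le C_1\tau_{k+1}^2/\sigma^2$ for a constant $C_1$. Hence $\tau_k\le\tau_{k+1}+C_1\tau_{k+1}^2/\sigma^2$. The numbers $t_k=(1+C_1)\max\{1,\tau_k/\sigma^2\}$ therefore satisfy $t_k\le t_{k+1}^2$. This proves the upper bound.

*Lower bound.* Take $\chi=\chi_\ell$ with $\ell=10\sqrt N\sigma/\kappa$, so that

$$
|\mathbb E\chi(y+\sigma w)-\chi(y)|\le1/10 .
$$

Let $r=r(\ell)$, with $\beta$ the smallest singular value of $B$. Put

$$
\zeta=2r\|H\|^{1/2},\qquad P_*=(30\zeta/\gamma)^2,\qquad P_k=P_*(\tau/P_*)^{2^{n-k}} .
$$

Note that $P_*=c_*\sigma^2$ for a constant $c_*$. Assume $\tau\ge3P_*$. Then, for $k<n$,

$$
P_k\ge3P_{k+1},\qquad\sqrt{P_k}=\frac{\gamma P_{k+1}}{30\zeta}\ge\zeta. \tag{12}
$$

By mollification, choose a smooth periodic $g$ with $0\le g\le\tau$ and $|g-\tau\chi|\le\tau/10$. Put $p_k=\chi$ for $k\ge1$ and $p_0\equiv1$. We construct the policy backward so that $D_k$ is lsc and

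$$
|D_k-P_kp_k|\le P_k/10. \tag{13}
$$

This holds for $k=n$. Suppose that it holds for $k+1$.

Fix $v$ with $\|v\|_H=1$, and put $e^\circ(x)=\sqrt{P_kp_k(x)}\,v$. Call a cell admissible at $x$ if some $e\in\bar B(e^\circ(x),r)$ gives a point $y$ of that cell with $\chi(y)=0$. Let $U(x)$ be the set of all $e$ for which $y$ lies in an admissible cell. By Lemma 2, $U(x)$ is nonempty and contained in $\bar B(e^\circ(x),2r)$, so it is bounded uniformly in $x$. Its graph is closed, as in Theorem 1.

For $e\in U(x)$, (12) gives

$$
\big|\|e\|_H^2-P_kp_k(x)\big|\le2\zeta\sqrt{P_k}+\zeta^2\le\gamma P_{k+1}/10 .
$$

Together with (11), the induction hypothesis, and the choice of $\ell$, this yields

$$
\big|Q_k^\pi(x,u)-J^*(x)-P_kp_k(x)-\gamma P_{k+1}\chi(y)\big|\le3\gamma P_{k+1}/10 .
$$

By the selection theorem, choose $\pi_k(x)-Kx$ to be a Borel minimizer of (11) over $U(x)$. Then $D_k$ is lsc. Since $\chi(y)$ vanishes for some $e\in U(x)$, we get

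$$
|D_k-P_kp_k|\le3P_{k+1}/10\le P_k/10,
$$

which is (13). For the same reason, the minimizer has $\chi(y)\le3/5$. By (1), $\pi_k(x)$ is therefore a local minimizer of $Q_k^\pi(x,\cdot)$ with radius $\kappa\ell/(4\|B\|)$.

At $k=0$, the loss is at least $9P_0/10-\tau\ge P_0/2$ at every state. This gives the lower bound for any $C\ge\max\{3c_*,2\}$. ∎

**Remark 4.** For $\sigma=0$, the construction for the lower bound works with every $\ell>0$. Taking $\ell$ small, it gives a doubly exponential loss for every $\tau>0$. The open-loop one-shot problem behaves very differently for the same $g$. At any of its stationary points, the vectors $e_k=u_k-Kx_k$ satisfy

$$
2\gamma^kHe_k=-\gamma^nB^T\big((F+BK)^T\big)^{n-1-k}\nabla g(x_n).
$$

Since $\nabla g$ is bounded and $\sqrt\gamma(F+BK)$ is stable, every such point has loss $O(\gamma^n)$. Hence the correspondence from DP to one-shot optimization in [4, Theorem 1] depends on its regularity hypotheses. Without them, the two approaches can differ by a doubly exponential amount, even for smooth costs and a uniform radius of local optimality.

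## V. Conclusion

We asked which policies are close to solutions of DP with local search. For discounted infinite-horizon problems with small noise, the answer is every policy that satisfies our regularity and nondegeneracy assumptions. These solutions are local minimizers of the expected cost, and fine lookup tables on compact state spaces inherit exponentially many of them. For LQR, we found the optimal dependence on the noise level and a threshold for their appearance on a finite horizon.

Our results concern the uniform norm and allow discontinuous policies. They do not say how likely a randomly initialized algorithm is to reach these solutions. They also do not cover parameterizations, such as neural networks with trainable inner weights, in which a small step can move a switching surface. It remains open which of the spurious solutions survive such steps.
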